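\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\hat}{\widehat}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Ind}{\mathbf{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\IVAR}{IVAR}

\title{Minimum integrated variance estimation under network interference from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

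\begin{document}
\maketitle

\begin{abstract}
In a randomized experiment on a network, the average direct treatment effect typically has many linear unbiased estimators.
Sussman and Airoldi found the one with minimum integrated variance when each outcome is additive in the unit's own treatment and its number of treated neighbors, and the prior is uncorrelated across units.
Their proof solves a system of Lagrange equations with one multiplier for each parameter of the model.
Here, we prove the same theorem, for every network and design, with one application of the Cauchy--Schwarz inequality.
The proof rests on the observation that a unit's treatment, suitably centered given its number of treated neighbors, is itself an outcome function allowed by the model.
Unbiasedness for this one function already forces the sharp lower bound, and the case of equality gives the optimal weights.
Uniqueness, the minimum value, and the condition for unbiased estimators to exist come from the same lines.\\
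{\bf Keywords}: causal inference, network interference, unbiased estimation, integrated variance, Cauchy--Schwarz inequality
\end{abstract}

\section{Introduction}

When the units in an experiment are linked by a network, treating one of them may change the outcomes of its neighbors.
If this interference adds to the direct effect and depends only on how many neighbors are treated, then every value of that count offers its own comparison of treatment with control.
An analyst may combine these comparisons in many ways, and may even let the weight on a unit depend on the treatments of distant units, without introducing bias.

Two questions follow: (i) How small can the variance of a linear unbiased estimator be, on average over a prior? (ii) Which weights attain that value?
The main theorem of \citet[Theorem 6.2]{sussman2017} gives the optimal weights for priors that are uncorrelated across units.
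For each unit, one should average the Horvitz--Thompson contrasts at the different counts, with coefficients that are known in closed form.

We give a short proof of this theorem by answering the first question before the second.
An unbiased estimator must be correct on average for every outcome function in the model.
We evaluate it on just one such function for each unit and apply the Cauchy--Schwarz inequality.
There is no system of constraints to write down or solve, and no result from the original paper is used.

In Section~\ref{sec:background}, we discuss earlier work and fix notation.
Section~\ref{sec:model} defines the models and Section~\ref{sec:unbiased} the estimators.
In Section~\ref{sec:miv} we state and prove the main result, Theorem~\ref{thm:main}, along with its companions for other models and priors.
Finally, in Section~\ref{sec:disc} we compare the proof with other routes to the theorem.

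\section{Background}\label{sec:background}

Inverse probability weighting goes back to \citet{horvitz1952}, and \citet{godambe1965} studied its optimality when the design variance is averaged over a distribution of populations.
\citet{aronow2017} adapted these weights to general interference.
\citet{sussman2017} brought the averaged criterion to network experiments and derived their optimal weights from the Karush--Kuhn--Tucker equations.
Later, \citet{kung2022} considered general additive exposure models, with weights that depend only on a unit's exposure, and characterized optimal estimators through their supports.
Admissibility and minimaxity have also been studied \citep{karwa2023,karwa2026}.
We have not found a shorter derivation of the closed form in this literature.

The tools we use are classical.
Bounding the variance of an unbiased estimator by the Cauchy--Schwarz inequality is the mechanism of the information inequality \citep{rao1945}.
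Centering a treatment given a covariate is the partialling out of \citet{frisch1933} and \citet{robinson1988}, and its precision-weighted form occurs in the efficiency theory of \citet{chamberlain1992}.
The resulting stratum coefficients have the same form as the optimal overlap weights of \citet{crump2006} and \citet{li2018}.

Two earlier observations are especially close to our argument.
First, \citet{harshaw2022} construct unbiased weights as Riesz representors in a unit's space of outcome functions, and note that these have the smallest unweighted second moment.
Eq.~\eqref{eq:represent} below exhibits such a representor for an inner product weighted by the prior precision.
Second, the centered treatment that we use appears in \citet[Appendix B.3]{sussman2017}, in an intermediate formula obtained after all multipliers have been found.
Our contribution is to start from this function and use it as an \emph{outcome}, which makes that calculation unnecessary.

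\subsection{Potential outcomes framework}

There are $n$ units, indexed by $[n]=\{1,\dotsc,n\}$.
Under the allocation $\z\in\{0,1\}^n$, unit $i$ has the nonrandom outcome $Y_i(\z)\in\mathbb{R}$.
The experimenter draws $\z^{obs}$ from a known distribution $p$, called the design, and sees $\z^{obs}$ and each $Y_i(\z^{obs})$.
The symbols $\Pr$, $\Ex$ and $\Var$ refer to the design.
For a function $f$ of the allocation we write $\Ex[f]=\sum_{\z:\,p(\z)>0}p(\z)f(\z)$.

The network is a possibly directed adjacency matrix $g\in\{0,1\}^{n\times n}$ with zero diagonal.
The neighbors of $i$ are the units $j$ with $g_{ji}=1$.
Unit $i$ has degree $d_i=\sum_j g_{ji}$ and treated degree $d_i^{\z}=\sum_j g_{ji}z_j$.
For $z\in\{0,1\}$ and $0\le d\le d_i$, put
\[
 p_i(z,d)=\Pr[z_i^{obs}=z,\ d_i^{\z^{obs}}=d].
\]
Some of these probabilities may be zero.

\section{Models and Estimands}\label{sec:model}

We keep the model names of \citet{sussman2017}.
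The main theorem concerns neighborhood interference that is symmetrically received and has additive main effects.

\begin{definition}[SANIA]
The potential outcomes satisfy SANIA if, for every unit $i$,
\begin{equation}\label{eq:sania}
 Y_i(\z)=\alpha_i+\beta_i z_i+\Gamma_i(d_i^{\z}),
\end{equation}
where $\Gamma_i(0)=0$ and the parameters $\alpha_i,\beta_i,\Gamma_i(1),\dotsc,\Gamma_i(d_i)$ are arbitrary real numbers.
\end{definition}

In words, $Y_i$ is any multiple of $z_i$ plus any function of the treated degree.
The model without interference, SUTVA, is the case of the empty network.
We also consider two larger models.
Under SNIA, $Y_i$ is an arbitrary function of $(z_i,d_i^{\z})$, and under NIA it is an arbitrary function of the treatments of $i$ and its neighbors.
In every case $Y_i(\z)=\alpha_i+\beta_i z_i$ whenever $d_i^{\z}=0$, which defines $\alpha_i$ and $\beta_i$.
The estimand is the average direct effect $\bar\beta=\frac1n\sum_i\beta_i$.

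\section{Linear Unbiased Estimation}\label{sec:unbiased}

A linear estimator has the form $\hat\beta^{\w}=\sum_i w_i(\z^{obs})Y_i(\z^{obs})$.
Each weight $w_i$ may depend on the entire allocation, and only its values on the support of $p$ matter.
We call $\hat\beta^{\w}$ a linear unbiased estimator (LUE) if $\Ex[\hat\beta^{\w}]=\bar\beta$ for all outcomes in the model.
This is equivalent to
\begin{equation}\label{eq:unbiased}
 \Ex[w_iY_i]=\beta_i/n\qquad\text{for every unit $i$ and every $Y_i$ in the model.}
\end{equation}
For one direction, set the outcomes of all other units to zero. For the other, sum over $i$.

\section{Minimum Integrated Variance Estimation}\label{sec:miv}

Let $\pi$ be a prior on the parameters with finite second moments.
A minimum integrated variance (MIV) LUE minimizes $\IVAR(\hat\beta^{\w})=\int\Var(\hat\beta^{\w})\,d\pi$ among all LUEs.
Write $\sigma_i(\z)$ for the prior variance of $Y_i(\z)$.

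We call $\pi$ an \emph{uncorrelated prior} if it has mean zero, parameters of different units are uncorrelated, and $\sigma_i(\z)>0$ for every $i$ and every $\z$ in the support of $p$.
Correlations within a unit are unrestricted.
Centering and positivity are the standing conventions of \citet[Sections 6.1 and 6.2.1]{sussman2017}, and Appendix~\ref{app:mean} covers their extension to nonzero means.

Under an uncorrelated prior, $\int Y_i(\z)Y_j(\z)\,d\pi=0$ for $i\ne j$.
An LUE has variance $\Ex[(\sum_i w_iY_i)^2]-\bar\beta^2$, so
\begin{equation}\label{eq:ivar}
 \IVAR(\hat\beta^{\w})=\sum_{i=1}^n\Ex[\sigma_iw_i^2]-\frac1{n^2}\sum_{i=1}^n\Var_\pi(\beta_i).
\end{equation}

\subsection{SUTVA}

Without interference, the results of this section reduce to two familiar estimators.

\begin{corollary}[{\citealp[Theorem 6.1]{sussman2017}}]
Assume SUTVA, and suppose that an unbiased estimator of $\bar\beta$ exists.
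\begin{enumerate}
\item Under an uncorrelated prior, the Horvitz--Thompson weights $(2z_i-1)/(n\Pr[z_i^{obs}=z_i])$ give the MIV LUE.
\item If the prior gives all units the same parameters, and the design is permutation invariant and never treats all units alike, then the difference in means is a MIV LUE.
\end{enumerate}
\end{corollary}

The two parts are Theorem~\ref{thm:main} and Proposition~\ref{prop:transitive} for the empty network.

\subsection{SANIA}

\subsubsection{Uncorrelated Prior}

Let $\Sigma(z,d)_i$ be the prior variance of $\alpha_i+\beta_iz+\Gamma_i(d)$, so that $\sigma_i(\z)=\Sigma(z_i,d_i^{\z})_i$.
Define
\[
 C_{i,d}=\left(\frac{\Sigma(0,d)_i}{p_i(0,d)}+\frac{\Sigma(1,d)_i}{p_i(1,d)}\right)^{-1}
 \qquad\text{and}\qquad C_i=\sum_{d=0}^{d_i}C_{i,d},
\]
where $C_{i,d}=0$ if either probability vanishes.

\begin{theorem}[{\citealp[Theorem 6.2]{sussman2017}}]\label{thm:main}
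Assume SANIA and an uncorrelated prior, and suppose that some unbiased estimator of $\bar\beta$ exists.
Then every $C_i$ is positive, and on the support of $p$ the MIV LUE has the unique weights
\begin{equation}\label{eq:weights}
 w_i(\z)=\frac{C_{i,d_i^{\z}}}{C_i}\cdot\frac{2z_i-1}{n\,p_i(z_i,d_i^{\z})}.
\end{equation}
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:ivar}, we may fix $i$ and minimize $\Ex[\sigma_iw_i^2]$ subject to Eq.~\eqref{eq:unbiased}.
Reading $0/0$ as $0$, put
\[
 q_{zd}=\frac{p_i(z,d)}{\Sigma(z,d)_i},\qquad
 t(d)=\frac{q_{1d}}{q_{0d}+q_{1d}},\qquad
 R(\z)=z_i-t(d_i^{\z}).
\]
Since $C_{i,d}=q_{0d}q_{1d}/(q_{0d}+q_{1d})$, we have
\begin{equation}\label{eq:balance}
 q_{zd}\,\bigl(z-t(d)\bigr)=(2z-1)\,C_{i,d}\qquad\text{for } z=0,1.
\end{equation}
Grouping allocations by $(z_i,d_i^{\z})$ therefore gives, for every $Y_i$ of the form~\eqref{eq:sania},
\begin{equation}\label{eq:represent}
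 \Ex[RY_i/\sigma_i]=\sum_{d}\sum_{z}(2z-1)\,C_{i,d}\,\bigl(\alpha_i+\beta_iz+\Gamma_i(d)\bigr)=C_i\beta_i.
\end{equation}

Now $R$ is itself of the form~\eqref{eq:sania}, with $\beta_i=1$.
Taking $Y_i=R$ in Eqs.~\eqref{eq:represent} and~\eqref{eq:unbiased} shows that $\Ex[R^2/\sigma_i]=C_i$, and that $\Ex[w_iR]=1/n$ for every LUE.
If $C_i$ were zero, then $R$ would vanish on the support of $p$, so $Y_i=R$ and $Y_i=0$ would give the same data but different estimands, and no estimator could be unbiased.
Hence $C_i>0$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
 \Ex[\sigma_iw_i^2]\ \ge\ \frac{\Ex[w_iR]^2}{\Ex[R^2/\sigma_i]}\ =\ \frac1{n^2C_i}.
\end{equation}
Equality holds exactly when $w_i$ is a multiple of $R/\sigma_i$ on the support, and $\Ex[w_iR]=1/n$ then forces $w_i=R/(nC_i\sigma_i)$.
These weights are unbiased by Eq.~\eqref{eq:represent}.
Dividing Eq.~\eqref{eq:balance} by $nC_i\,p_i(z,d)$ shows that they are the weights~\eqref{eq:weights}.
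\end{proof}

The proof yields two further facts.
First, by Eqs.~\eqref{eq:ivar} and~\eqref{eq:cs}, the minimum integrated variance is
\[
 \frac1{n^2}\sum_{i=1}^n\left(\frac1{C_i}-\Var_\pi(\beta_i)\right).
\]
Second, Eq.~\eqref{eq:represent} supplies an LUE whenever every $C_i$ is positive.
Unbiased estimators therefore exist if and only if each unit has a treated degree $d$ with $p_i(0,d)\,p_i(1,d)>0$, which recovers \citet[Proposition 5.4]{sussman2017}.

\begin{remark}
The number $t(d)$ is the conditional probability of treatment at treated degree $d$, after the design has been reweighted by the prior precision $1/\sigma_i$.
It can be found without knowing the answer.
Every function $z_i-s(d_i^{\z})$ is an outcome with direct effect one, and so gives a lower bound as in Eq.~\eqref{eq:cs}.
The denominator of that bound is $\sum_d\{q_{0d}\,s(d)^2+q_{1d}\,(1-s(d))^2\}$, which is smallest at the weighted means $s(d)=t(d)$.\qed
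\end{remark}

\begin{example}[Single Edge]
Take two adjacent units, the uniform design on the four allocations, and independent centered parameters of variance one.
At $(z,d)=(0,0),(1,0),(0,1),(1,1)$ the prior variances are $1,2,2,3$.
Thus $t(0)=\frac13$, $t(1)=\frac25$, and $R$ takes the values $-\frac13,\frac23,-\frac25,\frac35$.
Here $C_i=\frac1{12}+\frac1{20}=\frac2{15}$, so the optimal weights $R/(2C_i\sigma_i)$ are $-\frac54,\frac54,-\frac34,\frac34$.\qed
\end{example}

\subsubsection{Constant Priors}

\citet{sussman2017} also treat priors under which all units have the same parameters.
That result is not needed for Theorem~\ref{thm:main}, but it too can be proved without multipliers.
An automorphism of $g$ is a permutation $\tau$ of $[n]$ with $g_{\tau(i)\tau(j)}=g_{ij}$ for all $i,j$, and it acts on allocations by $(\tau\z)_{\tau(i)}=z_i$.
The network is vertex transitive if any unit can be mapped to any other by an automorphism.
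For an allocation $\z$, let $n_{z,d}$ count the units with $z_i=z$ and $d_i^{\z}=d$, and put $K_d(\z)=n_{0,d}n_{1,d}/(n_{0,d}+n_{1,d})$, again with $0/0=0$.

\begin{proposition}[{\citealp[Proposition 6.5]{sussman2017}}]\label{prop:transitive}
Assume SANIA on a vertex transitive network.
Suppose that $p$ is invariant under automorphisms and that $\sum_dK_d(\z)>0$ on its support.
If $(\alpha_i,\beta_i,\Gamma_i)$ is almost surely the same for all $i$ under the prior, then the weights
\begin{equation}\label{eq:stratified}
 w_i(\z)=\frac{K_{d_i^{\z}}(\z)}{\sum_dK_d(\z)}\cdot\frac{2z_i-1}{n_{z_i,d_i^{\z}}}
\end{equation}
define an LUE with integrated variance zero, and hence a MIV LUE.
\end{proposition}

Appendix~\ref{app:constant} contains the proof.

\subsection{NIA}

In the larger models the direct effect may change with the neighbors' treatments.
The same argument applies once $R$ is set to zero at positive treated degrees.

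\begin{theorem}[{\citealp[Theorem 6.6]{sussman2017}}]
Assume NIA or SNIA and an uncorrelated prior, and suppose that some unbiased estimator of $\bar\beta$ exists.
Then on the support of $p$ the MIV LUE has the unique weights
\[
 w_i(\z)=\frac{(2z_i-1)\,\Ind\{d_i^{\z}=0\}}{n\,p_i(z_i,0)}.
\]
\end{theorem}

\begin{proof}
Since $Y_i(\z)=\alpha_i+\beta_iz_i$ when $d_i^{\z}=0$, we may define $q_{z0}$, $t(0)$ and $C_{i,0}$ as before.
The function $R(\z)=(z_i-t(0))\,\Ind\{d_i^{\z}=0\}$ belongs to both models and has direct effect one.
By Eq.~\eqref{eq:balance} at $d=0$, it satisfies $\Ex[RY_i/\sigma_i]=C_{i,0}\beta_i$ for every $Y_i$ in the model.
The second paragraph of the proof of Theorem~\ref{thm:main} now applies with $C_{i,0}$ in place of $C_i$.
It gives $C_{i,0}>0$ and $w_i=R/(nC_{i,0}\sigma_i)$, which is the stated formula by Eq.~\eqref{eq:balance}.
\end{proof}

\section{Discussion}\label{sec:disc}

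The original proof of Theorem~\ref{thm:main} expands unbiasedness into $d_i+2$ constraints for each unit and attaches a multiplier to each.
It then expresses the weights through the multipliers, eliminates the interference multipliers, solves for the remaining two, and substitutes back \citep[Appendices B.1--B.3]{sussman2017}.
Feasibility is the subject of a separate proposition.
The proof above replaces these steps with the identity~\eqref{eq:represent} and the inequality~\eqref{eq:cs}.
It needs no separate cases for treated degrees that never occur, or that occur with only one treatment.

Other elementary routes are possible.
One can first show, by conditioning, that optimal weights depend only on $(z_i,d_i^{\z})$, next show that such weights are unbiased only if they are affine combinations of Horvitz--Thompson contrasts, and finally optimize the coefficients.
Using $R$ as an outcome avoids both the reduction and the classification, because Eq.~\eqref{eq:cs} applies at once to weights that depend on the entire allocation.
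One can also invoke a weighted form of the Riesz representation in \citet{harshaw2022}, but the representor must then still be identified.
Once Eq.~\eqref{eq:represent} has identified it, no general theory is needed.

We have not considered general correlated priors, or the SANASIA model in which units share an interference parameter.
In those settings the problem does not separate across units, and they lie outside the scope of Theorem~\ref{thm:main}.

\appendix

\section{Priors with Nonzero Mean}\label{app:mean}

For a prior that is not centered, \citet[Section 6.1]{sussman2017} shift the estimator by the prior means.
We verify that the shifted estimator is optimal among all unbiased estimators of the form $a(\z)+\sum_iw_i(\z)Y_i(\z)$.
Let $\mu_i(\z)$ and $\mu_{\bar\beta}$ be the prior means of $Y_i(\z)$ and $\bar\beta$.
Any such estimator can be written as
\[
 \mu_{\bar\beta}+b(\z)+\sum_iw_i(\z)\bigl(Y_i(\z)-\mu_i(\z)\bigr).
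\]
The functions $\mu_i$ belong to the model and have average direct effect $\mu_{\bar\beta}$, so unbiasedness at $Y=\mu$ means that $\Ex[b]=0$.
Given this, unbiasedness everywhere means that $\w$ satisfies Eq.~\eqref{eq:unbiased}.
The estimation error is $b$ plus a term with prior mean zero at every allocation.
The integrated variance is therefore $\Ex[b^2]$ plus that of $\hat\beta^{\w}$ under the centered prior.
It is minimized by taking $b=0$ and the optimal weights for the centered prior.

\section{Constant Priors on Vertex Transitive Graphs}\label{app:constant}

\begin{proof}[Proof of Proposition~\ref{prop:transitive}]
The weights~\eqref{eq:stratified} form a weighted average, over treated degrees, of differences between treated and control means.
If all units have the same parameters, each difference equals the common direct effect, so $\hat\beta^{\w}=\bar\beta$ on the whole support of $p$.
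Thus the integrated variance is zero.

It remains to check Eq.~\eqref{eq:unbiased}.
Every automorphism satisfies $d_{\tau(j)}^{\tau\z}=d_j^{\z}$, and hence $w_{\tau(j)}(\tau\z)=w_j(\z)$.
By transitivity and the invariance of $p$, all units have the same degree and the same distribution of $(w_j(\z),z_j,d_j^{\z})$.
Fix a unit $i$ with arbitrary parameters, and give those parameters to every unit, which does not change $\Ex[w_iY_i]$.
The $n$ numbers $\Ex[w_jY_j]$ are then equal, and by the first paragraph they sum to $\beta_i$.
Hence $\Ex[w_iY_i]=\beta_i/n$.
\end{proof}

\end{document}
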